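# Some sharp limits on the convergence of a projection-like method for generalized Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** Under their Assumption (H), Zhang, Qu and Xiu proved that every accumulation point of their first projection-like method is a generalized Nash equilibrium. For convergence of the whole sequence they added strict monotonicity. We study how far this hypothesis can be weakened. For every compact convex set $Q$ that is not a polytope, we construct a jointly convex two-player game with strategy sets $Q\times[-1,1]^3$ that satisfies (H) and on which the iterates, from a suitable starting point, accumulate at a whole circle for every choice of parameters. Conversely, under (H) the method converges on jointly convex games with polyhedral strategy sets and a paramonotone mapping. For quasi-variational inequalities with a semialgebraic mapping, we show that convergence for all admissible constraints holds exactly when a certain degeneracy set has dimension at most one.

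**Keywords** Generalized Nash equilibrium · Quasi-variational inequality · Projection-like method · Shared constraint · Counterexample

## 1 Introduction

In a noncooperative game, the cost of each player depends on the decisions of the others. In many models these decisions also restrict what the player is allowed to do. Such models go back to Arrow and Debreu [2], and their solutions are called generalized Nash equilibria (GNE). The most studied case, due to Rosen [11], is the jointly convex one, in which the players share a single convex constraint.

A GNE problem with convex data can be written as a quasi-variational inequality (QVI); see Harker [7]. On this basis Zhang, Qu and Xiu [14] proposed two projection-like methods. Their main assumption is that some solution is feasible whatever the players do, and is optimal against all feasible sets at once. They proved that all accumulation points are solutions, and that the whole sequence converges if the mapping is strictly monotone at one of them.

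Han et al. [6] modified the method, and Strodiot, Nguyen and Nguyen [12] extended the approach to quasi-equilibrium problems. Other authors have pursued convergence by changing the projection step [5, 13] or by imposing a quadratic growth condition [1]. As far as we know, it has not been decided whether the original method can fail to converge.

The difficulty is that the iterates are Fejér monotone with respect to only part of the solution set. Bauschke, Dao and Moursi [3, Example 2.10] observed that an abstract Fejér monotone sequence can wind around a circle. Bauschke and Noll [4] produced this behavior for alternating projections between nonconvex sets. A jointly convex game is more rigid, because all the sets projected upon are sections of one convex set.

The purpose of this paper is to locate the boundary of convergence under Assumption (H) of [14]. We obtain three results.

1. Let $Q$ be compact and convex. The method converges on all jointly convex games with strategy sets $Q\times[-1,1]^3$ and a paramonotone mapping **if and only if $Q$ is a polytope**. Failure already occurs for two players with the common cost $\frac12\|x^1-x^2\|^2$.
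2. For a QVI with a semialgebraic mapping and domain, strict monotonicity can be relaxed by **exactly one dimension**, if convergence is required for all admissible constraint mappings. For a monotone affine mapping $Mx+q$ on $\mathbb R^n$ that vanishes at the distinguished solution, the condition is $\operatorname{rank}(M+M^T)\ge n-1$.
3. If the constraints are not shared, the method can fail from an open set of starting points, with semialgebraic constraints that satisfy Slater's condition.

Section 2 gives the QVI formulation, and Sect. 3 recalls the method. Sections 4, 5 and 6 prove the three results in turn.

## 2 QVI formulation

Player $i\in\{1,\dots,m\}$ has a closed convex strategy set $X^i$. Put $X=\prod_iX^i\subseteq\mathbb R^n$. Given the rivals' strategies $x^{-i}$, the player minimizes $u^i(\cdot,x^{-i})$ over a nonempty closed convex set $K^i(x^{-i})\subseteq X^i$. The cost $u^i$ is continuously differentiable, and convex in $x^i$. With

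$$F(x)=(\nabla_{x^i}u^i(x))_{i=1}^m,\qquad K(x)=\prod_iK^i(x^{-i}),$$

the GNE are the solutions of

$$x\in K(x),\qquad \langle F(x),y-x\rangle\ge0\quad\forall y\in K(x).\tag{1}$$

The game is *jointly convex* if there is a closed convex set $C\subseteq X$ such that

$$K^i(x^{-i})=\{y^i\mid (y^i,x^{-i})\in C\}\quad\text{for all } i.$$

In Sect. 5 we consider (1) as a general QVI. There $X$ is any closed convex set, $F$ is continuous, and $K$ has nonempty closed convex values in $X$.

## 3 Preliminaries

We write $P_\Omega$ for the projection onto a closed convex set $\Omega$. The mapping $K$ is *continuous* if it has a closed graph and is lower semicontinuous.

The mapping $F$ is *pseudo monotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$. It is *paramonotone* if it is monotone and $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$. Gradients of convex functions and co-coercive mappings are paramonotone; see [9].

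The following assumption and algorithm are those of [14]. Let $S=\bigcap_{x\in X}K(x)$ and $\bar S=\bigcup_{x\in X}K(x)$.

**Assumption (H)** $F$ is pseudo monotone on $X$, $K$ is continuous on $X$, and

$$S^*=\{x\in S\mid\langle F(x),y-x\rangle\ge0\ \ \forall y\in\bar S\}\ne\emptyset .$$

**Algorithm 1** Fix $\gamma>0$, $l,\mu\in(0,1)$ and $\rho\in(0,2)$, and take $x_0\in\bar S$. Stop if $x_k$ solves (1). Otherwise compute

$$\bar x_k=P_{K(x_k)}(x_k-\alpha_kF(x_k)),$$

where $\alpha_k$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which

$$\alpha_k\langle F(x_k)-F(\bar x_k),x_k-\bar x_k\rangle\le\mu\|x_k-\bar x_k\|^2.\tag{2}$$

Then set

$$d_k=x_k-\bar x_k+\alpha_kF(\bar x_k),\qquad \beta_k=\rho(1-\mu)\frac{\|x_k-\bar x_k\|^2}{\|d_k\|^2},\qquad x_{k+1}=P_{K(x_k)}(x_k-\beta_kd_k).$$

A run that stops is counted as convergent. For $x^*\in X$, define the *degeneracy set*

$$Z(x^*)=\{x\in X\mid \langle F(x),x-x^*\rangle=\langle F(x^*),x-x^*\rangle=0\}.$$

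If $F$ is strictly monotone at $x^*$, then $Z(x^*)=\{x^*\}$.

**Lemma 3.1** ([14]) *Suppose (H) holds, $x^*\in S^*$, and $\{x_k\}$ is an infinite run of Algorithm 1.*

(a) *If $p\in K(x_k)$ and $\langle F(y),y-p\rangle\ge0$ for $y\in\{x_k,\bar x_k\}$, then $\|x_{k+1}-p\|\le\|x_k-p\|$. This always applies to $p=x^*$.*

(b) *$x_{k+1}-x_k\to0$.*

(c) *Every accumulation point solves (1) and belongs to $Z(x^*)$.*

*Proof* Equation numbers in this proof refer to [14]. Part (a) is the computation (9)–(13), which uses only the listed properties of $p$. By (14) and (15), $\beta_kd_k\to0$ and $x_k-\bar x_k\to0$. Since $\|x_{k+1}-x_k\|\le\|\beta_kd_k\|+\|x_k-\bar x_k\|$, we get (b). Part (c) is Theorem 4.1 of [14] together with (18)–(22), which do not use strict monotonicity. □

We do not treat the second algorithm of [14] further, for the following reason. It assumes $x\in K(x)$ for all $x\in X$. In a game, $K^i$ does not depend on $x^i$, so this forces $K\equiv X$. Then $S^*$ is the entire solution set, and inequality (30) of [14], applied at an accumulation point, already gives convergence.

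## 4 The first counterexample

In this section we construct a jointly convex game on which Algorithm 1 does not converge. The iterates will have the form $x_k=(w_k,w_k)$, where $w_{k+1}$ is the projection of $w_k$ onto a hyperplane through the origin.

A symmetric shared constraint imposes an extra condition. If $w_k$ is feasible against $w_{k-1}$, then $w_{k-1}$ is feasible against $w_k$. Each hyperplane must therefore also contain the preceding point. So we need

$$\langle w_{k+1}-w_k,w_{k+1}\rangle=0\quad(k\ge0),\qquad \langle w_{k+1}-w_k,w_{k-1}\rangle=0\quad(k\ge1).\tag{3}$$

Let $\mathbf e$ denote the last unit coordinate vector, and let $\sigma_k$ be the last coordinate of $w_{k+1}-w_k$. We call $\{w_k\}$ a *zigzag* if (3) holds, every $\sigma_k$ is nonzero, and $(w_{k+1}-w_k)/\sigma_k\to\mathbf e$.

We first build a zigzag that winds. It uses the familiar fact that many projections through small angles can turn a vector with little loss of length, as in the infinite-dimensional examples of Hundal [8] and of Kopecká and Paszkiewicz [10].

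**Lemma 4.1** *There is a zigzag $\{v_k\}$ in $\mathbb R^3$, with $0<\|v_k\|<3/4$, whose accumulation points form a circle.*

*Proof* Write points as $(z,s)\in\mathbb R^2\times\mathbb R$. Let $\Pi=\{s=0\}$, $\delta_j=1/(j+1)$ and $v_0=(\frac12,0,\frac14)$. We proceed in stages $j=1,2,\dots$. Stage $j$ starts from a point $v=(z,s)$ with $z\neq0$ and $0<s\le\delta_j^2$.

Let $\ell_j\subset\Pi$ be the line obtained by rotating $\mathbb Rz$ counterclockwise through $\delta_j$. Let $\Pi_j$ be the plane spanned by $\ell_j$ and $v$. The angle $\varphi_j\in(0,\pi/2)$ between $\Pi$ and $\Pi_j$ satisfies

$$\tan\varphi_j=\frac{s}{\|z\|\sin\delta_j}.\tag{4}$$

Project alternately onto $\Pi$ and $\Pi_j$, beginning with $\Pi$, and append each point to the sequence. A pair of projections preserves the component along $\ell_j$ and multiplies the orthogonal component by $\cos^2\varphi_j$. Thus the planar component moves monotonically from $z$ toward its projection on $\ell_j$, without reaching it. End the stage after a projection onto $\Pi_j$, once the polar angle has advanced by at least $\delta_j/2$ and the height is at most $\delta_{j+1}^2$.

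Whenever $v_k$, $k\ge1$, is projected onto a plane, that plane contains $v_{k-1}$. For the first projection onto $\Pi_j$ this follows from the definition of $\Pi_j$. In all other cases, $v_{k-1}$ was itself a projection onto the same plane. Hence (3) holds.

The planar components have norm at least $\frac12\prod_j\cos\delta_j>0$. So (4) gives $\varphi_j\to0$. Every step is a nonzero normal vector of $\Pi$ or of the current $\Pi_j$, and therefore $\{v_k\}$ is a zigzag.

Finally, $\|v_k\|$ decreases to a positive limit and the heights tend to zero. The polar angle is nondecreasing and unbounded, with increments tending to zero. The accumulation points therefore form a circle in $\Pi$. □

Now let $Q$ be a compact convex set that is not a polytope. After translating and restricting to its span, we may assume $0\in\operatorname{int}Q$.

The set $Q$ has infinitely many extreme points. Let $c_\infty\in\partial Q$ be an accumulation point of them, and let $\Phi$ be the face of $Q$ containing $c_\infty$ in its relative interior. Extreme points other than $c_\infty$ that are close enough to $c_\infty$ lie outside $\Phi$.

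The next lemma attaches a different extreme point to each term of the zigzag. This will allow the shared constraint to recognize the index $k$. Put $Y=Q\times[-1,1]^3$.

**Lemma 4.2** *There is a zigzag $w_k=(c_k,\tilde v_k)\in Y$ such that the $c_k$ are distinct extreme points of $Q$ outside $\Phi$, $c_k\to c_\infty$, and $\tilde v_k-v_k\to0$.*

*Proof* We solve (3) backward. For $k\ge1$, regard $c_{k-1},c_k,c_{k+1},\tilde v_k,\tilde v_{k+1}$ as data, and consider the following two linear equations in $v\in\mathbb R^3$:

$$\langle w_k-(c_{k-1},v),w_k\rangle=0,\qquad\langle w_{k+1}-w_k,(c_{k-1},v)\rangle=0.\tag{5}$$

For the data $c_\infty,c_\infty,c_\infty,v_k,v_{k+1}$, the point $v_{k-1}$ is a solution. The coefficient vectors $v_k$ and $v_{k+1}-v_k$ are then linearly independent, because $v_{k+1}$ and $v_{k+1}-v_k$ are nonzero and orthogonal.

Hence we can successively choose $\eta_0>\eta_1>\cdots>0$ with the following property: if the five data are within $\eta_k$ of the values above, then (5) has a solution within $\eta_{k-1}$ of $v_{k-1}$. We also require

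$$4\eta_k\le\frac{|\langle v_{k+1}-v_k,\mathbf e\rangle|}{k+2}.\tag{6}$$

Choose distinct extreme points $c_k\notin\Phi$ with $\|c_k-c_\infty\|\le\eta_{k+1}$.

For each $N$, set $\tilde v_N=v_N$ and $\tilde v_{N+1}=v_{N+1}$, and solve (5) for $k=N,\dots,1$. A diagonal subsequence as $N\to\infty$ gives an infinite sequence that satisfies (3) and $\|\tilde v_k-v_k\|\le\eta_k$.

The step $w_{k+1}-w_k$ differs from $(0,v_{k+1}-v_k)$ by at most $4\eta_k$. By (6), $\{w_k\}$ is a zigzag. Also $\eta_k<1/4$, so $w_k\in Y$. □

We also need a variant of a standard fact about concave envelopes.

**Lemma 4.3** *Let $\Psi$ be a nonempty face of $Q$. Let $g$ be continuous on $Q$, zero on $\Psi$ and positive elsewhere. Then there is a continuous concave function $f\ge g$ on $Q$ that vanishes on $\Psi$.*

*Proof* Take $c$ in the relative interior of $\Psi$. Every convex representation of $c$ by points of $Q$ uses only points of $\Psi$. So $(c,j^{-2})$ lies outside the closed convex set $\operatorname{conv}(\operatorname{graph}g)-(\{0\}\times\mathbb R_+)$. Separation gives an affine function $a_j\ge g$ with $a_j(c)\le j^{-2}$.

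Put $f=\inf_{j\ge1}ja_j$. This function is concave and upper semicontinuous, with $f\ge g\ge0$ and $f(c)=0$. It therefore vanishes on $\Psi$ and is continuous at each point of $\Psi$. Near any other point, $ja_j\ge jg\to\infty$ uniformly, so $f$ is a minimum of finitely many affine functions there. □

Let $\nu_k=(w_{k+1}-w_k)/\sigma_k$, so that $\nu_k\to\mathbf e$.

**Lemma 4.4** *There is a closed convex set $C\subseteq Y\times Y$, symmetric under exchange of the factors, whose sections $C(z)=\{y\mid(y,z)\in C\}$ satisfy:*

(a) *$0\in C(z)$ for all $z\in Y$;*

(b) *$w_{k+1}\in C(w_k)\subseteq\nu_k^\perp$ for all $k\ge0$;*

(c) *$C(\cdot)$ is continuous on $Y$.*

*Proof* Put $\Phi_{-1}=\Phi$ and $\nu_{-1}=\mathbf e$, and put $\Phi_k=\{c_k\}$ for $k\ge0$. The set $E=\bigcup_{k\ge-1}\Phi_k$ is a closed subset of $\partial Q$. The function equal to $\nu_k$ on $\Phi_k$ is continuous on $E$. By Tietze's theorem it extends to a continuous function $\nu$ on $Q$ whose last coordinate is $1$.

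Let $R=\max_{y\in Y}\|y\|$, and choose $A$ with $A\operatorname{dist}(0,\partial Q)>R\max_Q\|\nu\|$. For $k\ge-1$, Lemma 4.3 gives a continuous concave function $f_k$ that vanishes on $\Phi_k$ and satisfies

$$f_k(c)\ge R\|\nu(c)-\nu_k\|+(k+2)A\operatorname{dist}(c,\Phi_k).\tag{7}$$

Let $L(c)$ be the set of $y\in Y$ such that

$$|\langle\nu_k,y\rangle|\le f_k(c)\quad\text{for all }k\ge-1.\tag{8}$$

The graph of $L$ is closed and convex. From (7) we obtain three properties.

(i) $Y\cap\nu(c)^\perp\subseteq L(c)$ for all $c\in Q$, with equality for $c\in E$.

(ii) At $c=0$, every $y\in Y$ satisfies all the inequalities (8) strictly.

(iii) If $c\notin E$ and $(y,c)$ satisfies all the inequalities strictly, then so do all nearby pairs in $Y\times Q$. Indeed, $f_k\to\infty$ uniformly near $c$, so only finitely many inequalities matter.

Let $\pi:Y\to Q$ be the coordinate projection, and define

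$$C=\{(y,z)\in Y\times Y\mid y\in L(\pi z),\ z\in L(\pi y)\}.$$

This set is closed, convex and symmetric. Part (a) follows from (i) and (ii). By (3) and (i), we have $w_{k+1}\in L(c_k)=Y\cap\nu_k^\perp$ and $w_k\in L(c_{k+1})$. This gives (b).

For (c), only lower semicontinuity remains to be shown. Let $z_j\to z$, $y\in C(z)$ and $t\in(0,1)$. It suffices to approximate $ty$ by points of $C(z_j)$, since $t$ can be taken arbitrarily close to $1$. Note that $ty\in\operatorname{int}Y$.

Case 1: $\pi z\in E$. Then $ty\perp\nu(\pi z)$. Let $y_j$ be the projection of $ty$ onto $\nu(\pi z_j)^\perp$. Then $y_j\to ty$, and (i) gives $y_j\in L(\pi z_j)$ for large $j$.

Case 2: $\pi z\notin E$. All the numbers $f_k(\pi z)$ are positive, so $(ty,\pi z)$ satisfies (8) strictly. Put $y_j=ty$. By (iii), $y_j\in L(\pi z_j)$ for large $j$.

In both cases, concavity and (ii) give

$$f_k(t\pi y)\ge tf_k(\pi y)+(1-t)f_k(0)>|\langle\nu_k,z\rangle|\quad\text{for all }k.$$

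The point $t\pi y$ is interior to $Q$, so it is not in $E$. By (iii), $z_j\in L(\pi y_j)$ for large $j$. Thus $y_j\in C(z_j)$. □

We can now state the counterexample.

**Theorem 4.1** *Let $Q$ be a compact convex set that is not a polytope. There is a jointly convex two-player game satisfying (H), with*

$$X^1=X^2=Q\times[-1,1]^3,\qquad u^1(x)=u^2(x)=\tfrac12\|x^1-x^2\|^2,$$

*and a starting point such that, for every choice of $\gamma,l,\mu,\rho$, the accumulation points of Algorithm 1 form a circle.*

*Proof* Take the shared constraint $C$ of Lemma 4.4. The mapping $F(x)=(x^1-x^2,x^2-x^1)$ is the gradient of a convex function and vanishes on the diagonal. By Lemma 4.4(a) and (c), $0\in S^*$ and (H) holds. By symmetry and (a), $K(0)=X$, so $x_0=(w_0,w_0)$ is an allowed starting point.

Suppose $x_k=(w_k,w_k)$. By (3) and Lemma 4.4(b), every point of the line through $w_k$ and $w_{k+1}$ has projection $w_{k+1}$ onto $C(w_k)$. In particular $x_k\notin K(x_k)$, and the algorithm does not stop.

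Since $F(x_k)=0$, we get $\bar x_k=(w_{k+1},w_{k+1})$. Since $F(\bar x_k)=0$, we get $d_k=x_k-\bar x_k$. Hence $x_{k+1}=(w_{k+1},w_{k+1})$. The conclusion follows from Lemmas 4.1 and 4.2. □

The proof does not use the values of $\alpha_k$ and $\beta_k$. No other step size rule can therefore repair the method on this game.

The next theorem shows that the hypothesis on $Q$ is needed.

**Theorem 4.2** *Consider a jointly convex game satisfying (H). A run of Algorithm 1 converges if either*

(a) *the strategy sets are polyhedral and $F$ is paramonotone, or*

(b) *it has an accumulation point in the relative interior of $X$.*

*Proof* Translate so that $0\in S^*$. Let $\hat x$ be an accumulation point, chosen in the relative interior in case (b). By Lemma 3.1(c), $\hat x$ solves (1) and $\langle F(\hat x),\hat x\rangle=\langle F(0),\hat x\rangle=0$. The graph of $K$ is convex, and it contains $(\hat x,\hat x)$ and $X\times\{0\}$.

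We first show that

$$\langle F(\hat x),y-\hat x\rangle\ge0\quad\forall y\in\bar S.\tag{9}$$

In case (a), paramonotonicity gives $F(\hat x)=F(0)$, and (9) follows from $0\in S^*$. In case (b), let $y\in K(x)$, and write $\hat x=\varepsilon x+(1-\varepsilon)x'$ with $x'\in X$ and $\varepsilon\in(0,1)$. Then $\varepsilon y\in K(\hat x)$. So $\langle F(\hat x),y\rangle\ge0$, which is (9).

Put $p=\hat x/2$. By (9), $0\in S^*$ and pseudo monotonicity,

$$\langle F(y),y-p\rangle=\tfrac12\langle F(y),y\rangle+\tfrac12\langle F(y),y-\hat x\rangle\ge0\quad\forall y\in\bar S.$$

In both cases there is $\delta>0$ such that $2x-\hat x\in X$ whenever $x\in X$ and $\|x-\hat x\|<\delta$. For such $x$, the pair $(x,p)$ is the midpoint of $(\hat x,\hat x)$ and $(2x-\hat x,0)$. Hence $p\in K(x)$.

Consider the function

$$V(x)=\|x-\hat x\|^2+\|x\|^2-\|\hat x\|^2=2\|x-p\|^2-\tfrac12\|\hat x\|^2 .$$

By Lemma 3.1(a), $V(x_{k+1})\le V(x_k)$ whenever $\|x_k-\hat x\|<\delta$. Since $\|x_k\|$ decreases to $\|\hat x\|$, we also have $V(x_k)\ge\|x_k-\hat x\|^2$.

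Along a subsequence, $V(x_k)\to0$. Once $V(x_k)<\delta^2$, these two facts keep $V(x_k)$ nonincreasing. Therefore $V(x_k)\to0$, and $x_k\to\hat x$. □

**Corollary 4.1** *A nonempty compact convex set $Q$ is a polytope if and only if Algorithm 1 converges, from every allowed starting point, on every jointly convex game that has strategy sets $Q\times[-1,1]^3$, has a paramonotone mapping, and satisfies (H).*

## 5 The condition on the mapping

We now fix $F$ and allow arbitrary constraints. Let $F$ be continuous and pseudo monotone on a closed convex set $X$. Fix $x^*\in X$ and write $Z=Z(x^*)$. Call $K$ *admissible* if (H) holds with $x^*\in S^*$. In this section $K$ need not come from a game.

**Lemma 5.1** *If $x\in Z$, then the segment $[x^*,x]$ lies in $Z$.*

*Proof* Take $x^*=0$ and $0<t<1$. From $\langle F(0),tx\rangle=0$, pseudo monotonicity gives $\langle F(tx),x\rangle\ge0$. From $\langle F(x),tx-x\rangle=0$, it gives $\langle F(tx),x\rangle\le0$. □

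Part (a) of the next theorem uses the connectedness argument of [3, Theorem 2.8]. Part (b) is the converse construction.

**Theorem 5.1**

(a) *If every sphere centered at $x^*$ meets $Z$ in a totally disconnected set, then Algorithm 1 converges for every admissible $K$.*

(b) *If $Z$ contains a rectifiable arc lying on such a sphere, then for every choice of parameters there are an admissible $K$ and a starting point for which the accumulation points form an arc.*

*Proof* (a) By Lemma 3.1, the accumulation points lie in $Z$ and on one sphere centered at $x^*$. The sequence is bounded and $x_{k+1}-x_k\to0$. By Ostrowski's theorem [3, Corollary 2.7], the accumulation points form a connected set. So there is only one.

(b) Take $x^*=0$. Let $R\Gamma\subseteq Z$, where $\Gamma$ is a rectifiable arc of unit vectors. By continuity of $F$, after passing to a subarc we can choose $I=[r_0-2\eta,r_0+2\eta]\subset(0,R)$ so that one of the following holds.

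Case 1: $F(re)=0$ for all $r\in I$ and $e\in\Gamma$.

Case 2: $\|F(re)\|\ge c>0$ for all $r\in I$ and $e\in\Gamma$.

We first analyze one iteration from $x=re$, where $|r-r_0|\le\eta$, with feasible set $[0,Re']$. Here $e,e'\in\Gamma$ are distinct and $\varphi=\|e-e'\|$ is small. All estimates below are uniform in $r,e,e'$. The point $x$ is infeasible, so the algorithm does not stop.

By Lemma 5.1, $\langle F(x),e\rangle=0$. Hence $\kappa=\langle F(x),e'\rangle=O(\varphi)$. For $0<\alpha\le\gamma$, the trial point is

$$y(\alpha)=\big(r(1-\varphi^2/2)-\alpha\kappa\big)e',$$

and its norm lies in $I$. The distance $\|x-y(\alpha)\|$ is $O(\varphi)$ and is nondecreasing in $\alpha$.

Let $\alpha$ be the accepted step size and $y=y(\alpha)$. Lemma 5.1 gives $\langle F(y),e'\rangle=0$, so $\langle d,e'\rangle=\alpha\kappa$. Consequently

$$r^+:=\langle x-\beta d,e'\rangle=r(1-\varphi^2/2)-\beta\alpha\kappa.\tag{10}$$

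We claim that $\beta\alpha\kappa=o(\varphi^2)$. In Case 1, $\kappa=0$. Consider Case 2. If $\alpha=\gamma$, then $\|x-y\|/\alpha=O(\varphi)$. Otherwise $y'=y(\alpha/l)$ violates (2), and uniform continuity of $F$ on compact sets gives

$$\frac{\|x-y\|}{\alpha}\le\frac{\|x-y'\|}{\alpha}\le\frac{\|F(x)-F(y')\|}{l\mu}=o(1).$$

In either event $\|d\|\ge\alpha c/2$ for small $\varphi$. Thus

$$\beta\alpha\le\frac{8\|x-y\|^2}{c^2\alpha}=o(\varphi),$$

which proves the claim. By (10), there is $\varphi_0>0$ such that, for $\varphi\le\varphi_0$, the next iterate is $r^+e'$ and

$$0<r-r^+\le R\varphi^2.\tag{11}$$

Now let $e_0,e_1,\dots$ traverse $\Gamma$ back and forth, using $2^jN$ steps of equal arc length in the $j$th traversal. For large $N$, every step is at most $\varphi_0$, and $R\sum_k\|e_{k+1}-e_k\|^2\le\eta$.

Starting from $x_0=r_0e_0$, use the feasible set $[0,Re_{k+1}]$ at iteration $k$. By (11), $x_k=r_ke_k$, where $r_k$ decreases strictly to some $r_\infty\ge r_0-\eta$. The set of accumulation points is $r_\infty\Gamma$.

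It remains to realize these feasible sets by an admissible mapping. On the compact set $\{0\}\cup\{x_k\mid k\ge0\}\cup r_\infty\Gamma$, define

$$T(0)=Re_0,\qquad T(x_k)=Re_{k+1},\qquad T(r_\infty e)=Re.$$

This function is continuous because $e_{k+1}-e_k\to0$. Extend it to $X$ by Tietze's theorem, and compose the extension with the projection onto $D=\operatorname{conv}(\{0\}\cup R\Gamma)$.

Put $K(x)=[0,T(x)]$. This mapping is continuous, and all its values contain $0$. Since $D\subseteq X\cap F(0)^\perp$, we have $0\in S^*$. Finally, $x_0\in K(0)$. □

**Corollary 5.1** *Suppose in addition that $X$ and $F$ are semialgebraic, and fix the parameters. Algorithm 1 converges for every admissible $K$ and every allowed starting point if and only if $\dim Z(x^*)\le1$.*

*In particular, let $F(x)=Mx+q$ be monotone on $X=\mathbb R^n$, with $F(x^*)=0$. Then the condition is $\operatorname{rank}(M+M^T)\ge n-1$.*

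*Proof* The set $Z$ is semialgebraic. If every sphere centered at $x^*$ meets it in a finite set, then $\dim Z\le1$ and Theorem 5.1(a) applies.

Otherwise, one of these intersections is an infinite semialgebraic set, so it contains a smooth arc. Then Theorem 5.1(b) applies, and Lemma 5.1 gives $\dim Z\ge2$.

In the affine case, $Z=x^*+\ker(M+M^T)$. □

## 6 Another counterexample

The shared constraint in Sect. 4 uses infinitely many inequalities. Its sections along the run have empty interior, and the starting point is special. All three features can be avoided if the constraints are not shared.

Identify $\mathbb R^2$ with $\mathbb C$. Two players have zero costs and the strategy set $D=\{y\mid |y|\le2\}$. With $q(w)=w\,(1+\mathrm i(|w|^2-1))$, define

$$K^1(w)=K^2(w)=\Big\{y\in D\ \Big|\ \operatorname{Im}\big(y\,\overline{q(w)}\big)\ge\min\{0,|w|^2-\tfrac12\}\Big\}.\tag{12}$$

Just outside the unit circle, this requires each player to be slightly ahead of the other in polar angle.

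Slater's condition holds for every $w$. Take $y=0$ if $|w|^2<\frac12$, and $y=\mathrm iq(w)/|q(w)|$ otherwise. Thus $K$ is continuous. Since $0\in S^*$, Assumption (H) holds. Letting $w$ range over the unit circle shows that $\bar S=X$.

**Theorem 6.1** *For every choice of parameters, there is a nonempty open set of starting points from which the accumulation points of Algorithm 1 on the game (12) form a circle.*

*Proof* Write $x^j=r_je^{\mathrm i\theta_j}$ with $\theta_j\in\mathbb R$, and let $\psi_j=\arctan(r_j^2-1)$. Define

$$\lambda_1=\theta_2+\psi_2-\theta_1,\qquad\lambda_2=\theta_1+\psi_1-\theta_2,$$

$$\sigma=\lambda_1+\lambda_2=\psi_1+\psi_2,\qquad\Lambda=\max\{\lambda_1,\lambda_2\}.$$

Let $b=\max\{1,\rho(1-\mu)\}\in[1,2)$ and $A=2/(2-b)$. For small $\varepsilon>0$, consider the region

$$r_1^2,r_2^2<\tfrac32,\qquad0<\sigma<\varepsilon,\qquad\Lambda<A\sigma.\tag{13}$$

It is open, and it contains the points with $x^1=x^2$ just outside the unit circle. In this region $r_1^2+r_2^2>2$, so $r_j^2>\frac12$. Also $|\lambda_j|\le\Lambda<A\varepsilon$. Each feasible set is therefore a half-disc, and player $j$ is infeasible exactly when $\lambda_j>0$. Since $\Lambda>0$, the algorithm does not stop.

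As $F=0$, we have $\beta_k=\rho(1-\mu)$. A feasible player does not move. For an infeasible player, rotate coordinates so that the half-disc is the upper one. The iteration is then

$$r_j(\cos\lambda_j,-\sin\lambda_j)\ \longmapsto\ r_j(\cos\lambda_j,(b-1)\sin\lambda_j).$$

Thus $\theta_j$ increases by $b\lambda_j+O(\sigma^2)$, and by at least $\lambda_j$. Both $r_j$ and $\psi_j$ decrease by $O(\sigma^2)$. Marking new values with a prime, we get

$$\sigma-O(\sigma^2)\le\sigma'\le\sigma.\tag{14}$$

By symmetry, suppose $\lambda_1=\Lambda$. Put $t=\Lambda-\max\{\lambda_2,0\}\in[0,\Lambda]$. Then

$$\lambda_1'=\Lambda-bt+O(\sigma^2)\le\sigma+O(\sigma^2),$$

$$\lambda_2'=\lambda_2+bt+O(\sigma^2)\le\sigma+(b-1)\Lambda+O(\sigma^2).$$

Since $1+(b-1)A=A-1$, we obtain $\Lambda'\le(A-1)\sigma+O(\sigma^2)<A\sigma'$ when $\varepsilon$ is small. So the region (13) is invariant.

By (14), $1/\sigma$ grows by a bounded amount in each iteration. Hence the sum of $\sigma$ over all iterations diverges. Each iteration increases $\theta_1+\theta_2$ by at least $\Lambda\ge\sigma/2$, so $\theta_1+\theta_2\to\infty$.

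By Lemma 3.1(b), the angular increments tend to zero, and so does $\Lambda$. The radii decrease to positive limits. Therefore $\theta_1-\theta_2=\psi_2-\lambda_1$ converges. The accumulation points form a circle $\{(e^{\mathrm i\tau}z^1,e^{\mathrm i\tau}z^2)\mid\tau\in\mathbb R\}$ with $z^1,z^2\ne0$. □

One case is left open. We do not know whether Theorem 4.2(a) remains true when $F$ is monotone but not paramonotone.
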